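# When Does Waiting Pay? Best Arm Identification with Decreasing Variance of Unknown Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bandit model of Roychowdhury, Reddy, Jagannathan and Moharir, rewards in round $t$ have variance $\sigma^2/t$, and the learner pays one unit per round and $c$ per sample. A learner who knows $\sigma$ can wait for cleaner samples, and reaches error probability $\delta$ at a cost of order $\sqrt L$, where $L=\ln(1/\delta)$. We ask whether waiting still pays when $\sigma$ is unknown. At high confidence it does not. With $K$ arms, the optimal expected cost rises to $(2+o(1))(c+1/K)L/\ln L$, and sampling every arm in every round is optimal up to an additive constant. We locate the transition between the two rates through non-asymptotic bounds, which match up to universal constants under a mild condition on $\delta$. Finally, we attain the same leading term with a policy that knows neither the decay rate nor the noise distribution, beyond a unimodality condition.

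## I. Introduction

Suppose that a panel of testers compares $K$ products, and that their reports become more accurate with experience. A manager who pays for each report will want to let the panel practise and then collect a few reports. However, a few reports carry little evidence of their own accuracy. Unless the manager already knows how reliable the panel is, a clear difference between two products might still be noise.

Roychowdhury et al. [1] model such a panel as a Gaussian bandit with variance $\sigma^2/t$ in round $t$, and charge the learner for both time and samples. Their policy WTCS waits before it samples, and their policy PS-WSE samples periodically and eliminates arms. On a fixed instance, both have cost $\mathcal O(\sqrt L)$ with probability at least $1-\delta$, where $L=\ln(1/\delta)$. Both take $\sigma$ as an input. We ask what remains of this rate, and of the case for waiting, when that input is withheld.

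### A. Analytical Challenges and Contributions

With stationary Gaussian rewards, unknown variances change only the constant in front of $L$ [4]. The difficulty here is that $\sigma$ is cheap to estimate but expensive to certify. From $N$ residuals, the usual upper confidence bound on $\sigma$ exceeds the estimate by a factor of roughly $e^{L/N}$. This is harmless when $N$ is of order $L$, but the policies of [1] collect only $\mathcal O(\sqrt L)$ samples. Moreover, information grows faster than linearly in time, so a sharp lower bound must control the fluctuations of the stopping time. Our contributions are the following.

(a) For a learner who has an upper bound on $\sigma$, possibly infinite, we give non-asymptotic lower and upper bounds on the optimal cost (Theorems 1 and 2).

(b) For a learner with no such bound, we determine the optimal cost up to an additive constant as $\delta\to0$ (Theorems 3 and 4). It is attained without waiting or eliminating. Every policy that attains it skips only a bounded number of samples in expectation.

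(c) We give a policy that is valid under general unimodal noise and is first-order optimal for Gaussian noise with any polynomial decay, even against policies that know the decay (Theorem 5). This result also covers arms with separate noise levels.

### B. Related Works

We use successive elimination [2] and change-of-measure arguments [3]. Apart from [1], the closest work is that of Jourdan, Degenne and Kaufmann [4] on stationary Gaussian arms with unknown variances. Their hardest alternatives have inflated variances, which makes the information per sample logarithmic in the signal-to-noise ratio. We borrow this idea. One of their stopping thresholds also has a burn-in of order $L/\ln L$, which is negligible in their setting. Sequential $t$-tests are studied by Lai [5] and by Wang and Ramdas [6]. The latter show that, at a fixed sample size, the width of a confidence interval must depend polynomially on $1/\delta$.

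Degenne and Serré [7] characterize identification rates for general i.i.d. arms, and Harding and Kandasamy [8] trade sampling cost against performance for stationary arms. Zhao et al. [9] obtain simple-regret bounds that benefit from decaying noise, for a learner who observes the variance in each round. Zierahn et al. [10] allow shifting means with a known variance proxy. We know of no earlier treatment of the model of [1] with unknown $\sigma$.

Our first policy estimates the variance in a preliminary stage, following Stein [11]. Our last uses the principle behind Edelman's one-observation confidence interval for a mode [12], which is developed further in [13], [14]. It converts $p$-values into a supermartingale with a standard calibrator [15].

## II. Problem Setup and Preliminaries

There are $K\ge2$ arms. The reward of arm $k$ in round $t$ is
$$X_{k,t}=\mu_k+\sigma\xi_{k,t}/\sqrt t,$$
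where the $\xi_{k,t}$ are independent standard Gaussians. An instance is a pair $(\mu,\sigma)$. For the analysis, we label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$. We write $\Delta_j=\mu_1-\mu_j$, $\Delta=\Delta_2$ and $\theta=\Delta^2/\sigma^2$.

In each round, a policy samples a possibly empty set of arms, chosen from its past observations and private randomness. It stops after $\tau$ rounds and $\eta$ samples and outputs an arm $\hat k$. Its cost is $\mathcal C=\tau+c\eta$, where $c>0$. Since $\eta\le K\tau$,
$$\mathcal C\ge a\eta,\qquad\text{where } a=c+1/K. \tag{1}$$

For $\sigma_{\max}\in(0,\infty]$, let $\Pi(\delta,\sigma_{\max})$ be the class of policies that output the best arm with probability at least $1-\delta$ whenever that arm is unique and $\sigma\le\sigma_{\max}$. Define
$$G=\frac{\sigma^2}{\Delta^2}+c\sum_{j=2}^K\frac{\sigma^2}{\Delta_j^2},\qquad R=\frac{\sigma_{\max}}{\sigma},$$
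$$\Phi(\ell)=\sqrt{G\ell}\,\min\Big\{R,\ \frac{z}{\ln(1+z)}\Big\},\qquad\text{where } z=a\sqrt{\ell/G}. \tag{2}$$
The function $\Phi$ is increasing and $\Phi(\ell)/\ell$ is decreasing. We will use the identity $z\sqrt{G\ell}=a\ell$ and the elementary bounds
$$\sqrt{1+z}\le z/\ln(1+z)\le1+z. \tag{3}$$

Suppose that all arms are sampled in a fixed set $I$ of rounds. Put
$$W=\sum_{s\in I}s,\qquad \hat\mu_k=\frac1W\sum_{s\in I}sX_{k,s},\qquad S=\sum_{k=1}^K\sum_{s\in I}s(X_{k,s}-\hat\mu_k)^2. \tag{4}$$
By Gaussian least squares, the variables $\hat\mu_k\sim\mathcal N(\mu_k,\sigma^2/W)$ and $S/\sigma^2\sim\chi^2_{K(|I|-1)}$ are mutually independent. Also, $S\le\sigma^2\sum_k\sum_{s\in I}\xi_{k,s}^2$.

We use two standard tail bounds. A standard Gaussian satisfies $\mathbb P(|\xi|\ge u)\le e^{-u^2/2}$. The probabilities $\mathbb P(\chi_N^2\le Nu)$ for $u<1$ and $\mathbb P(\chi_N^2\ge Nu)$ for $u>1$ are at most $(ue^{1-u})^{N/2}$.

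Asymptotic notation refers to $\delta\to0$. Implied constants may depend on the instance, $K$ and $c$, but not on $\delta$ or the policy.

## III. Algorithms and Performance Guarantees

We consider three settings, in which the learner knows progressively less about the noise.

### A. Known Upper Bound on the Noise Level

We begin with a lower bound that holds on every instance.

**Theorem 1.** *Let $\delta\le1/16$ and $\sigma\le\sigma_{\max}\le\infty$. Every policy in $\Pi(\delta,\sigma_{\max})$ satisfies*
$$\mathbb E[\mathcal C]\ge\tfrac1{20}\max\{1+cK,\ \Phi(L)\}.$$

Our policy for this setting, Calibrate, Wait, Eliminate (CWE), runs in epochs with doubling budgets. Each epoch devotes comparable budgets to bounding $\sigma$, to waiting, and to comparing the arms.

**Algorithm 1 (CWE).** Let $\lambda=\lceil1+cK\rceil$. In epoch $m=1,2,\dots$, set
$$T_m=2^m\lambda,\qquad N_m=K(2^m-1),\qquad \beta_m=\ln(16K^2m^3/\delta),$$
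and run three phases.

1. Sample all arms for $2^m$ rounds. Compute $S$ from these rounds by (4), and set $\bar\sigma^2=\min\{\sigma_{\max}^2,\ (S/N_m)e^{1+2\beta_m/N_m}\}$.
2. Wait for $T_m-2^m$ rounds.
3. Make all arms active, and sample every active arm in each round.
   - After $n=1,2,4,\dots$ rounds of this phase, compute each active arm's unweighted average over the phase. Remove the arms that trail the leader by more than $2U_n$, where $U_n=\bar\sigma\sqrt{2\beta_m/(nT_m)}$.
   - If one arm remains, output it.
   - If another round would take the cost of this phase above $T_m$, start the next epoch.

**Theorem 2.** *Let $\delta\le1/16$, $\sigma\le\sigma_{\max}\le\infty$ and $L'=\ln\big(\frac K\delta\ln(e+\sigma/\Delta)\big)$. Then CWE $\in\Pi(\delta,\sigma_{\max})$ and, for a universal constant $\kappa_0$,*
$$\mathbb E[\mathcal C_{\rm CWE}]\le\kappa_0\max\{1+cK,\ \Phi(L')\}.$$

If $1/\delta\ge K\ln(e+\sigma/\Delta)$, then $\Phi(L')\le2\Phi(L)$, so the two theorems match up to a universal constant. When $R=1$, the proof of Theorem 1 never changes $\sigma$. Thus $\sqrt{GL}$ is the benchmark for known $\sigma$, and the minimum in (2) is the price of not knowing it.

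This price is bounded while $L\le G/a^2$. It then grows until it reaches $R$. From that point on, the learner pays the same order of cost as if $\sigma$ were equal to $\sigma_{\max}$, however accurately it has estimated $\sigma$.

### B. No Side-information about the Noise Level

For $\sigma_{\max}=\infty$ we can be much more precise. Let $t_\delta$ be the positive solution of
$$g(t_\delta)=L,\qquad\text{where } g(t)=\frac{Kt}{2}\ln\Big(1+\frac{\theta t}{4K}\Big). \tag{5}$$
Then $t_\delta\sim2L/(K\ln L)$. Let $\zeta=K\tau-\eta$ be the number of samples that a policy skips.

**Theorem 3.** *Every policy in $\Pi(\delta,\infty)$ with finite expected cost satisfies*
$$\mathbb E[\mathcal C]\ge(1+cK)\,t_\delta+\frac{\mathbb E[\zeta]}{2K}-\mathcal O(1).$$

This bound suggests skipping nothing, which leads to Continuous Sampling with a $t$-Test (CST).

**Algorithm 2 (CST).** Sample all arms in every round. After round $t\ge2$, compute $W_t$, $\hat\mu_k(t)$ and $S_t$ by (4) with $I=\{1,\dots,t\}$. Let $\hat\Delta_t$ be the difference between the two largest estimates. Output the leader as soon as
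$$Z_t:=\frac{K(t-1)}2\ln\Big(1+\frac{W_t\hat\Delta_t^2}{2S_t}\Big)\ge\ln\frac{Kt^2}{\delta}.$$

**Theorem 4.** *For every $\delta\in(0,1)$, CST $\in\Pi(\delta,\infty)$. As $\delta\to0$,*
$$\mathbb E[\mathcal C_{\rm CST}]=(1+cK)\,t_\delta+\mathcal O(1)=(2+o(1))\Big(c+\frac1K\Big)\frac{L}{\ln L}.$$

Thus one policy, which does not use $c$, is optimal up to an additive constant for every instance and every fixed $c$. By Theorem 3, any policy within an additive constant of the optimum has $\mathbb E[\zeta]=\mathcal O(1)$.

The leading term depends on neither the gaps nor $\sigma$, and it *decreases* when arms are added. The reason is that nearly all of the effort goes into certifying $\sigma$. For that purpose, an early sample of a poor arm is as useful as a late sample of a good one.

The proof of Theorem 3 needs $\ln L$ to be large in terms of $cK$. When samples are very expensive, Theorems 1 and 2 are the better guide at moderate $\delta$.

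### C. Unknown Decay Rate and Noise Distribution

CST relies on Gaussian noise and on the $1/t$ law. Neither piece of knowledge affects the leading term. To show this, we consider two Gaussian models with a decay exponent $\gamma>0$, indexed by a dimension $d$.

- **Shared level ($d=K$).** All arms have variance $\sigma^2t^{-\gamma}$. We treat the reward vectors as one stream $Y_t\in\mathbb R^K$ with centre $\mu$.
- **Separate levels ($d=1$).** Arm $k$ has variance $\sigma_k^2t^{-\gamma}$. Each arm is a scalar stream with centre $\mu_k$.

Our policy is valid far beyond these models. Call a stream *unimodal about $v$* if, given all rewards of earlier rounds, $Y_t$ has a density that is a non-increasing function of the distance to $v$. For $d=1$, the function may differ on the two sides of $v$. The densities may have heavy tails and may be chosen adversarially in each round.

The Agreement Test (AT) rejects a set of candidate centres when consecutive rewards are much closer to each other than to that set. For a closed set $\mathcal D\subset\mathbb R^d$, define
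$$P_s(\mathcal D)=\min\Big\{1,\Big(\frac{3\|Y_s-Y_{s-1}\|}{\operatorname{dist}(Y_{s-1},\mathcal D)}\Big)^d\Big\},\qquad f(p)=\frac{2}{p(2-\ln p)^2},$$
with $P_s=1$ if the distance is zero. The stream *rejects* $\mathcal D$ in round $t$ if $\prod_{s=2}^tf(P_s(\mathcal D))\ge K/\delta$.

**Algorithm 3 (AT).** Sample all arms in every round. Output arm $i$ as soon as the relevant condition holds.

- For $d=K$: the stream rejects $\{v:v_i\le\max_{j\ne i}v_j\}$.
- For $d=1$: for some $x$, stream $i$ rejects $(-\infty,x]$ and every other stream rejects $[x,\infty)$.

**Theorem 5.** *Let $d\in\{1,K\}$.*

*(a) If every stream is unimodal about its centre, then AT outputs an arm other than $\arg\max_k\mu_k$ with probability at most $\delta$.*

*(b) On every instance of the corresponding Gaussian model, and for every $\gamma>0$,*
$$\mathbb E[\mathcal C_{\rm AT}]\le(1+o(1))\,\frac{2(1+cK)}{\gamma d}\cdot\frac L{\ln L}.$$

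*(c) The reverse inequality holds for every policy that is correct with probability at least $1-\delta$ for all means and noise levels in that Gaussian model, even if it knows $\gamma$. For $d=K$, it holds even if the policy knows the means up to a permutation.*

In particular, knowing the gap, as WTCS does, cannot restore the rate $\sqrt L$. Separate noise levels multiply the leading term by exactly $K$.

## IV. Numerical Illustration

Experiments 3 and 4 of [1] use five arms with means spaced by $0.5$. For these, $G\approx\sigma^2(4+5.69c)$ and $a=c+0.2$. The table gives the transition point $L=G/a^2$ for three of their parameter choices.

| $\sigma$ | $c$ | $G/a^2$ | corresponding $\delta$ |
|---|---|---|---|
| 10 | 1 | 673 | about $10^{-292}$ |
| 1 | 1 | 6.7 | $1.2\times10^{-3}$ |
| 10 | 100 | 5.7 | $3.3\times10^{-3}$ |

With accurate or expensive samples, the transition therefore begins at ordinary confidence levels. These values are evaluations of (2), not simulations. They indicate regimes only, since we have not optimized the constants in Theorems 1 and 2.

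## V. Proofs

The lower bounds use the following change of measure.

**Lemma 1.** *Fix a policy in $\Pi(\delta,\sigma_{\max})$. Let $\mathbb P'$ be its law on an instance $(\mu',\sigma')$ with $\mu_1'\le\max_{j\ge2}\mu'_j$ and $\sigma'^2=(1+y)\sigma^2\le\sigma_{\max}^2$, where $y\ge0$. Then $\mathbb P'(\tau\le n,\hat k=1)\le\delta$ for every $n$.*

*Let $w_k=(\mu_k-\mu_k')/\sigma$. A sample of arm $k$ in round $t$ adds*
$$\frac12\ln(1+y)-\frac{\xi_{k,t}^2}2+\frac{(\xi_{k,t}+\sqrt t\,w_k)^2}{2(1+y)} \tag{6}$$
*to the log-likelihood ratio $\Lambda$ of $\mathbb P$ to $\mathbb P'$. Under $\mathbb P$, this increment has variance at most $\frac12+\frac{tw_k^2}{(1+y)^2}$ and mean*
$$b+\frac{tw_k^2}{2(1+y)},\qquad\text{where } b=\frac12\Big(\ln(1+y)-\frac y{1+y}\Big)\ge0.$$

*Proof.* Slightly raise the mean of a best arm $j\ne1$ of $\mu'$. The policy then outputs arm 1 with probability at most $\delta$. The law of the first $n$ rounds is continuous in the means in total variation, which gives the first claim. The other claims follow from the Gaussian density. ∎

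### A. Proof of Theorem 1

For $j\ge2$, consider the event that the policy outputs arm 1 without ever sampling arm $j$. Its probability is unchanged if $\mu_j$ is raised above $\mu_1$, so it is at most $\delta$. Hence arm $j$ is sampled with probability at least $1-2\delta$. By (1),
$$\mathbb E[\mathcal C]\ge\tfrac78a(K-1)\ge\tfrac7{16}(1+cK).$$

Now let $x=4\mathbb E[\mathcal C]$, which we may assume is finite. Halt the policy before any round that would take its cost above $x$. The halted run has at most $x$ rounds and $x/a$ samples. Let $n_j$ be its expected number of samples of arm $j$. Since $n_2+c\sum_{j\ge2}n_j\le x$, some $j\ge2$ satisfies $n_j\Delta_j^2/\sigma^2\le x/G$.

Apply Lemma 1 with $\mu_j'=\mu_1$, the other means unchanged, and $y=\min\{ax/G,R^2-1\}$. The event $\{\mathcal C\le x,\hat k=1\}$ is determined by the halted run. By Markov's inequality it has probability at least $1/2$ under $\mathbb P$, while under $\mathbb P'$ it has probability at most $\delta$. By data processing, the relative entropy between the two laws of the halted run is at least $L/2-\ln2\ge L/4$. Therefore
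$$\frac L4\le\frac{bx}a+\frac{x^2}{2G(1+y)}\le\frac x{2a}\ln\Big(1+\frac{ax}G\Big)+\frac{x^2}{2GR^2}. \tag{7}$$
For the second inequality, note that if $y=ax/G$, the negative term in $b$ cancels the quadratic term. Otherwise $y<ax/G$ and $1+y=R^2$.

If $x>\Phi(L)$ we are done, so write $x=u\Phi(L)$ with $u\le1$. Let $z=a\sqrt{L/G}$. By (2) and (3),
$$x\le\frac{uaL}{\ln(1+z)},\qquad \frac{ax}G\le\frac{z^2}{\ln(1+z)}\le z+z^2.$$
Thus $\ln(1+ax/G)\le2\ln(1+z)$, and the first term on the right of (7) is at most $uL$. The second is at most $u^2L/2$. Hence $u+u^2/2\ge1/4$, which forces $u\ge1/5$. ∎

### B. Proof of Theorem 2

*One epoch.* Condition on the history before epoch $m$, and omit the subscript $m$. The rounds of each phase are then fixed, so the averages in Phase 3 can be defined for all arms, active or not. Each has variance at most $\sigma^2/(nT)$.

Every round of Phase 3 costs at least $1+2c\ge\lambda/K$. The phase therefore has at most $2^mK$ rounds and at most $m+K$ checks.

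Let $\mathcal E$ be the event that $\bar\sigma\ge\sigma$ and that, at each possible check, every average is within $\sigma\sqrt{2\beta/(nT)}$ of its mean. The tail bounds of Section II give
$$\mathbb P(\mathcal E^c)\le\big(1+K(m+K)\big)e^{-\beta}\le\frac{\delta}{8m^2}.$$
On $\mathcal E$, arm 1 is never removed. Summing over epochs, the probability of a wrong output is less than $\delta$.

On $\mathcal E$, arm $j$ is removed no later than the first check with $4U_n<\Delta_j$. It thus receives at most $n_j=1+64\bar\sigma^2\beta/(T\Delta_j^2)$ samples in Phase 3. The cost of completing the phase is at most
$$(1+c)n_2+c\sum_{j\ge2}n_j\le\lambda+128(\bar\sigma/\sigma)^2G\beta/T.$$
Since $\lambda\le T/2$, the phase finishes within its budget if
$$T\ge16(\bar\sigma/\sigma)\sqrt{G\beta}. \tag{8}$$

By Markov's inequality, $S\le8N\sigma^2$ with probability at least $7/8$. Also, $\lambda\le2aK$ gives $N\ge T/(4a)$. On that event,
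$$\bar\sigma/\sigma\le\min\{R,\ \sqrt{8e}\,e^{4a\beta/T}\}.$$
Suppose that $T\ge75\Phi(\beta)$. If the minimum in (2) at $\ell=\beta$ equals $R$, then (8) is immediate. Otherwise $T\ge75a\beta/\ln(1+z)$, so
$$e^{4a\beta/T}\le\sqrt{1+z}\le z/\ln(1+z),$$
and (8) follows from $16\sqrt{8e}<75$. Hence an epoch with $T_m\ge75\Phi(\beta_m)$ ends the run with conditional probability at least $3/4$.

*Summing over epochs.* Let $m_1\ge1$ be the first index with $T_{m_1}\ge\Phi(L')$. Then $T_{m_1}\le2\max\{\lambda,\Phi(L')\}$. We have $L'>3$ and, by (3),
$$\Phi(L')\le\sqrt{GL'}+aL'\le\lambda L'(1+\sigma/\Delta).$$
It follows that $m_1\le1+L'+2\ln(e+\sigma/\Delta)\le e^{L'}$. Consequently, for $i\ge0$,
$$\beta_{m_1+i}\le2L'+3\ln m_1+3\ln(1+i)\le(5+i)L'.$$
This gives $\Phi(\beta_{m_1+i})\le(5+i)\Phi(L')$, whereas $T_{m_1+i}\ge2^i\Phi(L')$. So $T_m\ge75\Phi(\beta_m)$ for all $m\ge m_1+11$.

Epoch $m$ costs at most $3T_m$. The policy therefore stops almost surely, and
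$$\mathbb E[\mathcal C]\le3\sum_{m\le m_1+11}T_m+3\sum_{i\ge1}4^{-i}T_{m_1+11+i}\le9\cdot2^{11}T_{m_1}.$$
Since $\lambda\le2(1+cK)$, the theorem follows. ∎

### C. Proof of Theorem 3

We rewrite the cost in terms of an effective number of rounds $s$, and show that $s$ bounds the information collected. Put
$$\alpha=\frac{c+1/(2K)}{1+cK}<\frac1K,\qquad s=\tau-\alpha\zeta.$$
Using $0\le\zeta\le K\tau$, we obtain
$$\mathcal C=(1+cK)s+\frac\zeta{2K},\qquad s\ge\frac{\tau}{2(1+cK)}. \tag{9}$$
It suffices to prove that $\mathbb E[s]\ge t_\delta-\mathcal O(1)$. Let $n=\lceil4(1+cK)t_\delta\rceil$.

*The alternative.* In Lemma 1, move $\mu_1$ and $\mu_2$ to their midpoint and take $y=\theta t_\delta/(4K)$. Define
$$q=\frac{\theta}{8(1+y)},\qquad h(t)=Kbt+qt^2.$$
Since $qt_\delta=Ky/(2(1+y))$, we have $h(t_\delta)=g(t_\delta)=L$ and $qn=\mathcal O(1)$. Moreover, $b\sim\frac12\ln n$.

Write $\Lambda_{\tau\wedge n}=J+M$, where $J$ is the sum of the conditional means of the increments (6). Then $M$ is a martingale stopped at a bounded time. Each sample up to round $n$ contributes variance $\mathcal O(1)$, so $\mathbb E[M]=0$ and $\mathbb E[M^2]=\mathcal O(n)$.

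*A pathwise bound.* A sample in round $t$ adds $b+qt$ to $J$ if it comes from arm 1 or 2, and $b$ otherwise. On $\{\tau\le n\}$, therefore,
$$J\le b\eta+q\tau(\tau+1)\le h(\tau)-b\zeta+qn.$$
Because $\alpha K<1$ and $b\to\infty$, for small $\delta$ we also have
$$h(\tau)-h(s)\le(Kb+2qn)\alpha\zeta\le b\zeta.$$
Hence $J\le h(s)+qn$ on $\{\tau\le n\}$.

Let $B=\{\tau\le n,\ \Lambda_\tau<L-\ln n\}$. Changing measure on $B\cap\{\hat k=1\}$ gives
$$\mathbb P(B)\le\delta+e^{L-\ln n}\,\mathbb P'(\tau\le n,\hat k=1)\le\delta+1/n.$$
Set $D=-M-\ln n-qn$. On $\{\tau\le n\}\setminus B$, the preceding bounds give $h(s)\ge L+D$.

*Inverting $h$.* Let $p=h'(t_\delta)=Kb+2qt_\delta$, and take $\delta$ small enough that $Kb\ge1$. We claim that $h(s)\ge L+D$ implies
$$s\ge\psi:=t_\delta+D/p-D^2/t_\delta. \tag{10}$$
Write $x=s-t_\delta\ge-t_\delta$. The hypothesis reads $x(p+qx)\ge D$, and $p+qx\ge1$.

If $x\ge|D|$, then (10) is clear. Otherwise $|x|\le|D|$, because $x<0$ implies $D\le x(p+qx)\le x$. In that case $x\ge D/p-qx^2/p\ge D/p-D^2/t_\delta$, since $q/p\le1/t_\delta$. This proves the claim.

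For every value of $D$ we have $\psi\le2t_\delta$. So (10) also holds on $\{\tau>n\}$, by (9). On $B$ we use $s\ge0\ge\psi-2t_\delta$. Taking expectations,
$$\mathbb E[s]\ge t_\delta-\frac{\ln n+qn}{p}-\frac{\mathbb E[D^2]}{t_\delta}-2t_\delta\Big(\delta+\frac1n\Big)=t_\delta-\mathcal O(1).$$
∎

### D. Proof of Theorem 4

*Error probability.* Write $N=K(t-1)$. If arm $j\ne1$ leads in round $t$, then
$$\hat\Delta_t\le(\hat\mu_j(t)-\mu_j)-(\hat\mu_1(t)-\mu_1)=\sigma\sqrt{2/W_t}\;\xi,$$
where $\xi$ is a standard Gaussian independent of $S_t$. In that case $Z_t\le\frac N2\ln(1+\xi^2/\chi_N^2)$. For $x>0$,
$$\mathbb P(\xi^2\ge x\chi^2_N)\le\mathbb E\big[e^{-x\chi_N^2/2}\big]=(1+x)^{-N/2}.$$
So CST outputs $j$ in round $t$ with probability at most $\delta/(Kt^2)$. The sum over $j\ne1$ and $t\ge2$ is less than $\delta$.

To bound the stopping time, define the martingale $M_t=\frac12\sum_{s\le t}\sum_k(\xi_{k,s}^2-1)$ and the events
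$$F(t,u)=\Big\{\max_k|\hat\mu_k(t)-\mu_k|\le\sigma u/t\Big\}.$$
Since $W_t\ge t^2/2$, we have $\mathbb P(F(t,u)^c)\le Ke^{-u^2/4}$.

**Lemma 2.** *There is a constant $\kappa=\kappa(K,\theta)$ with the following property. If $u\ge\ln t$ and $t\ge\max\{2,4\sigma u/\Delta\}$, then on $F(t,u)\cap\{\tau>t\}$,*
$$g(t)-M_t\le L+\kappa u. \tag{11}$$

*Proof.* On $F(t,u)$ we have $\hat\Delta_t\ge\Delta-2\sigma u/t\ge\Delta/2$. Hence $\ln(\hat\Delta_t/\Delta)\ge-4\sigma u/(t\Delta)$. Next, $\ln x\le x-1$ and $S_t/\sigma^2\le Kt+2M_t$ give
$$\frac N2\ln\frac{S_t}{\sigma^2N}\le M_t+\frac K2.$$
Drop the $1$ inside the logarithm in $Z_t$ and use $W_t/(2N)\ge t/(4K)$. This yields
$$Z_t\ge\frac N2\ln\frac{\theta t}{4K}-\frac{4K\sigma u}\Delta-M_t-\frac K2.$$
The first term is at least $g(t)-2K^2/\theta-\frac K2\ln\frac{\theta t}{4K}$. On $\{\tau>t\}$ we have $Z_t<L+\ln(Kt^2)$. Since $u\ge\ln t\ge\ln2$, (11) follows. ∎

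*Late stopping.* Let $n=\lceil2t_\delta\rceil$. As $g$ is convex and $g(0)=0$, we have $g(t)\ge2L$ for $t\ge n$. Suppose that $t\ge n$ also exceeds a suitable constant depending on $K$ and $\theta$. Then Lemma 2 applies with $u=\ln t$, and (11) implies $M_t\ge g(t)/2-\kappa\ln t\ge Kt$. Thus
$$\mathbb P(\tau>t)\le Ke^{-(\ln t)^2/4}+(3e^{-2})^{Kt/2}.$$
This bound is summable. Hence $\tau$ is almost surely finite for every $\delta$, and $\mathbb E[(\tau-n)_+]=o(1)$.

*The main term.* Let $\rho=\min\{\tau,n\}$ and $F=\bigcap_{t\le n}F(t,\ln n)$. For small $\delta$, inequality (11) holds on $F$ with $t=\rho-1$ and $u=\ln n$. Indeed, either Lemma 2 applies, or $t=\mathcal O(\ln n)$ and then $g(t)-M_t\le g(t)+Kt/2\le L$.

Outside $F$, the left side of (11) is at most $g(n)+Kn/2$. Since $\mathbb P(F^c)\le Kne^{-(\ln n)^2/4}$, this event adds at most $o(1)$ to the expectation.

Every increment of $M_t$ is at least $-K/2$. Optional stopping therefore gives $\mathbb E[M_{\rho-1}]\le\mathbb E[M_\rho]+K/2=K/2$. Combining these facts with the convexity of $g$,
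$$L+g'(t_\delta)\big(\mathbb E[\rho]-1-t_\delta\big)\le\mathbb E[g(\rho-1)]\le L+\mathcal O(\ln n).$$
Since $g'(t_\delta)\sim\frac K2\ln n$, we conclude that $\mathbb E[\tau]\le t_\delta+\mathcal O(1)$. The cost of CST is $(1+cK)\tau$, and Theorem 3 supplies the matching lower bound. ∎

### E. Proof of Theorem 5

*(a) Validity.* Consider a stream that is unimodal about $v$. Let $V(r)$ be the volume of a ball of radius $r$ in $\mathbb R^d$. The conditional density of $Y_s$ integrates to one and is monotone, so at distance $r$ from $v$ it is at most $2/V(r)$. The factor 2 covers the asymmetric scalar case.

Let $r=\|Y_{s-1}-v\|$ and $0<u<1$. The event $P_s(\{v\})\le u^d$ requires $Y_s$ to lie within $ur/3$ of $Y_{s-1}$. All such points are at distance at least $2r/3$ from $v$. The conditional probability of the event is therefore at most
$$2V(ur/3)/V(2r/3)\le u^d.$$

The function $f$ is non-increasing on $(0,1]$ and has integral one. Hence $\prod_{s=2}^tf(P_s(\{v\}))$ is a nonnegative supermartingale starting at one. By Ville's inequality, it ever reaches $K/\delta$ with probability at most $\delta/K$.

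If $v\in\mathcal D$, then $P_s(\mathcal D)\ge P_s(\{v\})$. So, with probability at least $1-\delta$, no stream ever rejects any set containing its centre. On that event, either stopping rule can only output the best arm.

*(b) Cost.* For $d=K$, take the set in Algorithm 3 with $i=1$. For $d=1$, take the half-lines with $i=1$ and $x=(\mu_1+\mu_2)/2$. Each stream now has a fixed set $\mathcal D$ at a distance $r>0$ from its centre $v$. AT has stopped by any round in which all these sets are rejected.

We have
$$P_s(\mathcal D)\le\big(6(\|Y_s-v\|+\|Y_{s-1}-v\|)/r\big)^d.$$
If $\|Y_{s-1}-v\|\le r/2$, this follows from the triangle inequality. Otherwise the right side exceeds one. Hence $\mathbb E[P_s^2]\le\kappa_1^2s^{-\gamma d}$ for some constant $\kappa_1\ge1$.

The variables $P_s$ with even $s$ are independent, as are those with odd $s$. By the Cauchy–Schwarz inequality,
$$\mathbb E\Big[\prod_{s=2}^tP_s\Big]\le\kappa_1^t\,(t!)^{-\gamma d/2}.$$

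Fix $\epsilon>0$. There is $\kappa_2\in(0,1)$ such that $f(p)\ge\kappa_2p^{-1/(1+\epsilon)}$ on $(0,1]$. If $\mathcal D$ is not rejected in round $t$, then $\prod_{s=2}^tP_s>(\kappa_2^t\delta/K)^{1+\epsilon}$. Markov's inequality and a union bound over the streams give
$$\mathbb P(\tau>t)\le K(K/\delta)^{1+\epsilon}\kappa_3^t\,(t!)^{-\gamma d/2},$$
where $\kappa_3$ does not depend on $t$ or $\delta$.

At $t_0=\lceil(1+2\epsilon)2L/(\gamma d\ln L)\rceil$, this bound is $e^{-\epsilon L+o(L)}$. For small $\delta$, it at least halves with each further round. So $\mathbb E[\tau]\le t_0+o(1)$. Multiplying by $1+cK$ and letting $\epsilon\to0$ proves (b).

*(c) Lower bound.* Fix $\epsilon\in(0,1)$ and let $N=(1-\epsilon)2L/(\gamma\ln L)$. Choose one stream and multiply its variances by $1+y$, where $y=L^\gamma$. Change its centre by a fixed amount so that arm 1 is no longer best. For $d=K$, do this by swapping $\mu_1$ and $\mu_2$. For $d=1$, lower the mean if the stream is arm 1, and raise it otherwise. As in Lemma 1, $\mathbb P'(\tau\le L,\hat k=1)\le\delta$.

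The likelihood ratio of each sample is bounded, because
$$\sup_{\xi\in\mathbb R}\Big\{-\frac{\xi^2}2+\frac{(\xi+w)^2}{2(1+y)}\Big\}=\frac{w^2}{2y}.$$
In a round $t\le L$, the standardized shift $w$ satisfies $w^2=\mathcal O(t^\gamma)=\mathcal O(y)$. Each sample of an arm in the chosen stream thus has likelihood ratio at most $\kappa_4L^{\gamma/2}$, for a constant $\kappa_4\ge1$. All other samples have ratio one.

Let $\eta'$ be the number of samples taken from arms of the chosen stream. Then
$$\mathbb P(\tau\le L,\ \hat k=1,\ \eta'\le N)\le\delta\,(\kappa_4L^{\gamma/2})^N=e^{-\epsilon L+o(L)}.$$
Apply this to each of the $K/d$ streams. With probability $1-o(1)$, either $\tau>L$ or $\eta>KN/d$. For small $\delta$, both cases give $\mathcal C\ge(1+cK)N/d$: the first because $N=o(L)$, and the second by (1). Taking expectations and letting $\epsilon\to0$ proves (c). ∎

## VI. Conclusions and Future Work

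The $\sqrt{\ln(1/\delta)}$ cost of best arm identification with decreasing variance rests on a prior bound on the noise level. Without one, the optimal cost has order $\ln(1/\delta)/\ln\ln(1/\delta)$. At high confidence it is attained, up to an additive constant, by sampling every arm in every round. Once the noise level is unknown, knowing that the noise is Gaussian and knowing its decay exponent bring no first-order advantage over assuming unimodality.

Two questions remain open. Theorems 1 and 2 differ through $L$ and $L'$, which matters when $\delta$ is fixed and either $K$ or $\sigma/\Delta$ is large. Our results also concern polynomial decay only, and it would be interesting to know how fast the variance must fall for waiting to improve the leading term again.

## References

[1] T. Roychowdhury, K. S. Reddy, K. P. Jagannathan, and S. Moharir, "Fixed-confidence best arm identification with decreasing variance," arXiv:2502.07199, 2025.

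[2] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *J. Mach. Learn. Res.*, vol. 7, 2006.

[3] E. Kaufmann, O. Cappé, and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models," *J. Mach. Learn. Res.*, vol. 17, 2016.

[4] M. Jourdan, R. Degenne, and E. Kaufmann, "Dealing with unknown variances in best-arm identification," in *Proc. ALT*, 2023, arXiv:2210.00974.

[5] T. L. Lai, "On confidence sequences," *Ann. Statist.*, vol. 4, 1976.

[6] H. Wang and A. Ramdas, "Anytime-valid t-tests and confidence sequences for Gaussian means with unknown variance," arXiv:2310.03722, 2023.

[7] R. Degenne and G. Serré, "The optimal rates of sequential testing and bandit identification," arXiv:2612.05673, 2026.

[8] M. O. Harding and K. Kandasamy, "Balancing performance and costs in best arm identification," arXiv:2505.20583, 2025.

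[9] H. Zhao, T. Jin, W. Wang, V. Y. F. Tan, P. Xu, and Q. Gu, "Breaking the total variance barrier: Sharp sample complexity for linear heteroscedastic bandits with fixed action set," arXiv:2607.23679, 2026.

[10] L. Zierahn, W. M. Koolen, S. Agrawal, C. Katsimerou, and D. van der Hoeven, "Best arm identification for bandits with shifting means," arXiv:2610.10488, 2026.

[11] C. Stein, "A two-sample test for a linear hypothesis whose power is independent of the variance," *Ann. Math. Statist.*, vol. 16, 1945.

[12] D. Edelman, "A confidence interval for the center of an unknown unimodal distribution based on a sample of size 1," *Amer. Statist.*, vol. 44, 1990.

[13] M. Paul and A. K. Kuchibhotla, "Finite sample valid confidence sets of mode," arXiv:2503.23711, 2025.

[14] H. Wang and A. Ramdas, "E-values and sequential power-one tests for monotonicity and unimodality," arXiv:2604.20612, 2026.

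[15] V. Vovk and R. Wang, "E-values: Calibration, combination and applications," *Ann. Statist.*, vol. 49, 2021.
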